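# The cost of certifying the Laplace approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehaene (2017) bounds the KL divergence between a log-concave posterior and its Laplace approximation by averages over rays through the mode. We show how far such bounds can be improved if they must be evaluated with certainty. In dimension $d$, with four derivatives of the size expected from $n$ observations, a deterministic procedure that inspects $N\le e^{cd}$ entire lines through the mode cannot certify a divergence below $c\,(d^3/n^2)(\log N)^{-3/2}$, even when the target is exactly Gaussian.

The exponent $3/2$ is optimal. For $n^{2/3}\ll d\ll n$, certifying a fixed accuracy therefore takes $\exp(d^2/n^{4/3})$ queries, up to constants and a factor $\log d$ in the exponent. We find the optimal exponent for every order of smoothness. If derivatives are controlled only along rays, as in Dehaene's theorem, then $e^{cd}$ queries are needed as soon as $d\gg\sqrt n$.

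---

Let $f\propto\exp(-\phi_f)$ be a log-concave density on $\mathbb R^d$, and let $g$ be its Laplace approximation. Dehaene (2017) bounds $KL(g,f)$ by averaging, over a direction $e$, quantities read off the ray that leaves the mode in that direction. The leading term has a closed form, but the complete bound is evaluated by sampling directions, so the number obtained is only an estimate of a bound. Could well-chosen directions, or any other deterministic computation, turn it into a guarantee?

Later guarantees combine derivatives at the mode with a worst-case remainder. Dehaene (2019) obtained a KL divergence of order $d^3/n$. Kasprzak, Giordano and Broderick (2022) and Katsevich (2023) reached total variation $d/\sqrt n$. Katsevich also proved this rate sharp, and gave a computable leading term with a remainder of order $d^2/n$. Katsevich and Katsevich (2026) use $2L+1$ derivatives at the mode to approximate $f$ within $d^{L+1}/n^L$. The lower bounds in these works concern the error of a specified approximation. They leave open what can be gained by looking away from the mode.

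The closest lower bounds against all algorithms concern integration. Following the convex-hull argument of Elekes (1986), Hinrichs, Novak, Ullrich and Woźniakowski (2014) prove that exponentially many nodes are needed when the derivative bounds are large, and are not needed when the bounds are small enough for a Taylor expansion. Our problem lies in the range between these two regimes. It also requires control of a gradient field, where integration requires control of one number.

## 1 A lower bound for deterministic Bernstein-von Mises theorems

**Assumptions.** We use coordinates in which $g$ is the standard Gaussian:
$$\phi_f(\theta)=\tfrac12|\theta|^2+h(\theta),\qquad h(0)=0,\quad\nabla h(0)=0,\quad\nabla^2h(0)=0 .$$
Then
$$KL(g,f)=E_g\,h+\log E_g\,e^{-h}.\tag{1}$$

Fix an integer $k\ge3$. Throughout, $\phi_f$ is convex and $C^k$. In these coordinates, $n$ observations typically produce a $j$-th derivative of size $n^{1-j/2}$. We impose this scaling in one of two ways.

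1. The *radial class* $\mathcal R_k$. For every unit vector $e$, the bound $|\partial_r^j\phi_f(re)|\le n^{1-j/2}$ holds at $r=0$ for $3\le j<k$, and at all $r$ for $j=k$. For $k=4$, this says $|\Delta_3(e)|\le n^{-1/2}$ and $\Delta_4(e)\le n^{-1}$ in the notation of Dehaene (2017).
2. The *tensor class* $\mathcal T_k\subset\mathcal R_k$. The operator norms satisfy $\|\nabla^j\phi_f(\theta)\|\le n^{1-j/2}$ for all $\theta$ and $3\le j\le k$. Much of the later literature uses operator-norm bounds of this kind.

Positive constants $c,C$ depend only on $k$ and may change from line to line. We write
$$\lambda=\frac{d^{k-1}}{n^{k-2}},\qquad\gamma=\frac{(k-1)(k-2)}{k}.$$

**Strategy.** The proofs are in the appendix. Here we explain where $\gamma$ comes from.

Given $N$ lines, put $m=\log 2N$ and $t=m^{1/k-1/2}$. We build a mask that vanishes near the lines and equals one on most of the Gaussian mass. Its first $k$ derivatives are those of a function varying on the length scale $\tau=t\sqrt d$. We multiply the mask by a sine wave with the same length scale. The bound on the $k$-th derivative allows this wave a slope $a\asymp n^{1-k/2}\tau^{k-1}$. The resulting target looks exactly Gaussian on the lines, but its mean has moved by order $a$. Its divergence is thus at least of order $a^2\asymp\lambda m^{-\gamma}$.

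To show that no better example exists, we use nodes that are normalized sums of $m$ blocks, each matching a fixed number of Gaussian moments. We compare them with $g$ by Lindeberg's method, one block at a time. Applying this method directly to $|\nabla h|^2$ would lose a derivative. We apply it instead to $h$, evaluated at a point displaced along a polynomial proxy for $\nabla h$. Sums of moment-matching blocks, and the idea of controlling a polynomial together with all its derivatives, come from work on pseudorandom generators (Kane, 2011; Kelley and Meka, 2022).

**Measuring the cost.** A *query* is a unit vector $e$. Its answer is $\phi_f$, with all derivatives up to order $k$, at every point of the line $\mathbb Re$. This includes ordinary point evaluations, the derivatives at the mode, and every ray-wise quantity in Dehaene's bound.

A deterministic procedure makes at most $N$ queries, possibly adaptively, and returns a number $B(f)$. It has *slack* $\varepsilon$ on a class if
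$$KL(g,f)\le B(f)\le2KL(g,f)+\varepsilon\qquad\text{for every $f$ in the class.}$$
Let $\varepsilon_N$ be the infimum of the achievable slacks. The factor $2$ plays no role in our lower bounds, which use the right-hand inequality only at $f=g$.

**Theorem 1.** *The cost of a certificate.*

*Let $C\le d\le cn$ and $2\le N\le e^{cd}$.*

- *Under tensor control, the slack decays as a power of $\log N$:*
$$\frac{c\lambda}{(\log N)^{\gamma}}\ \le\ \varepsilon_N(\mathcal T_k)\ \le\ \frac{C\lambda}{(1+\log N/\log d)^{\gamma}}+Ce^{-d}.\tag{2}$$
- *Polynomially many queries gain only a constant factor. For each integer $\ell\ge1$ there are $c_\ell>0$ and $d_\ell$, depending only on $k$ and $\ell$, such that*
$$\varepsilon_N(\mathcal T_k)\ge c_\ell\lambda\qquad\text{if } N\le d^\ell\text{ and }d\ge d_\ell.\tag{3}$$
- *Under radial control, a factor $d$ is lost, and exponentially many queries do not recover it:*
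$$c\min(1,d\lambda)\ \le\ \varepsilon_N(\mathcal R_k)\ \le\ Cd\lambda+Ce^{-d}.\tag{4}$$

*The lower bounds remain true if the target is also known to be $C^\infty$ with $0.9\,I\preceq\nabla^2\phi_f\preceq1.1\,I$.*

In particular, as $d\to\infty$, a fixed slack is achievable on $\mathcal T_k$ with polynomially many queries **if and only if** $d^{k-1}=O(n^{k-2})$.

**Computability.** The upper bound in (2) rests on the following inequality, which needs no convexity.

**Theorem 2.** *A discrete bound on the Gaussian Dirichlet energy.*

*For all integers $d,m\ge1$ there is a probability measure $\nu_m$ on $\mathbb R^d$, with at most $(d+1)^{2k^3m}$ atoms, such that every $C^k$ function $u$ with $\sup\|\nabla^ku\|\le\Delta$ satisfies*
$$E_g|\nabla u|^2\le C\,E_{\nu_m}|\nabla u|^2+C\Delta^2d^{k-1}m^{-\gamma}.$$

For $f\in\mathcal T_k$ and $d\le cn$, it gives a finite-sum version of the log-Sobolev bound on the divergence:
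$$KL(g,f)\le C\Big(E_{\nu_m}|\nabla\phi_f(\theta)-\theta|^2+\lambda m^{-\gamma}+e^{-d}\Big).\tag{5}$$
The procedure that attains (2) uses the same gradients, and then maximizes the divergence over all targets consistent with them. We count its queries and make no claim about its running time.

Random directions do not help a procedure whose bound must be valid for every outcome of its random choices, since our lower bounds apply to each outcome. Allowing a small probability of failure changes the picture. Both terms of (1) can then be estimated to fixed accuracy with polynomially many evaluations, the first by Monte Carlo and the second by log-concave integration (Lovász and Vempala, 2006).

**Example: three or four derivatives.** Fix a small slack and take $d=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. Theorem 1 gives the following costs as $n\to\infty$.

| Class | One query suffices | Number $N$ of queries needed beyond that |
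|---|---|---|
| $\mathcal R_4$ | $\alpha<1/2$ | $\log N\ge cd$ for $1/2<\alpha<1$ |
| $\mathcal T_3$ | $\alpha<1/2$ | $\log N=n^{3\alpha-3/2+o(1)}$ for $1/2<\alpha<3/4$ |
| $\mathcal T_4$ | $\alpha<2/3$ | $\log N=n^{2\alpha-4/3+o(1)}$ for $2/3<\alpha<1$ |

For instance, let $\alpha=0.9$ and choose any $\exp(n^{0.46})$ directions. Lemma 4 provides a target in $\mathcal T_4$ whose total variation distance from $g$ tends to one. On this target Dehaene's third-derivative formula is zero, and so is his complete bound when averaged over the chosen directions. This does not contradict his exact inequality, which averages over the whole sphere.

## 2 Conclusion

With four derivatives, a deterministic certificate of polynomial cost can reach $d\asymp\sqrt n$ under Dehaene's radial assumptions and $d\asymp n^{2/3}$ under tensor assumptions. It can go no further. Beyond the second threshold the cost is a stretched exponential, whose exponent we have identified.

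Two limits should be kept in mind. A factor $\log d$ separates our upper and lower bounds on $\log N$, and we do not know how to remove it. The lower bounds are also worst-case statements over smoothness classes, so a procedure that exploits the structure of a particular model may do better.

## References

- C. Bayer and J. Teichmann (2006). The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134.
- H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *J. Funct. Anal.* 22.
- G. Dehaene (2017). Computing the quality of the Laplace approximation. arXiv:1711.08911.
- G. Dehaene (2019). A deterministic and computable Bernstein-von Mises theorem. arXiv:1904.02505.
- G. Elekes (1986). A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.* 1.
- A. Hinrichs, E. Novak, M. Ullrich and H. Woźniakowski (2014). The curse of dimensionality for numerical integration of smooth functions II. *J. Complexity* 30. arXiv:1304.3372.
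- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- D. Kane (2011). A small PRG for polynomial threshold functions of Gaussians. *FOCS*.
- M. Kasprzak, R. Giordano and T. Broderick (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.
- A. Katsevich (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.
- A. Katsevich and A. Katsevich (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
- Z. Kelley and R. Meka (2022). Random restrictions and PRGs for PTFs in Gaussian space. *CCC*.
- L. Lovász and S. Vempala (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.
- F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

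# Appendix: proofs

Section A constructs the examples. Section B proves Theorem 2. Section C passes from gradients to divergences and assembles Theorem 1.

We write $X$ for a standard Gaussian vector, $|\cdot|_F$ for the Frobenius norm, and $He_\alpha$ for the Hermite polynomials, normalized by $E\,He_\alpha(X)^2=\alpha!$. The operator norm of a symmetric tensor is attained on the diagonal. We use three standard facts.

**(F1)** If a density $p$ satisfies $-\nabla^2\log p\succeq\mu I$ with $\mu>0$, then $\operatorname{var}_p(\theta_1)\le1/\mu$. Moreover, for every smooth density $q$,
$$\tfrac\mu2W_2(q,p)^2\le KL(q,p)\le\tfrac1{2\mu}E_q|\nabla\log(q/p)|^2,$$
where $W_2$ is the quadratic Wasserstein distance (Brascamp and Lieb, 1976; Otto and Villani, 2000).

**(F2)** For every $L$, some probability measure with at most $\binom{d+L}{L}\le(d+1)^L$ atoms has the same moments as $g$ up to degree $L$ (Bayer and Teichmann, 2006).

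**(F3)** If $P$ is a polynomial of degree at most $k$ with values in a Euclidean space, then $\|P(X)\|_{L^r}\le(r-1)^{k/2}\|P(X)\|_{L^2}$ for $r\ge2$. This is Janson (1997, Theorem 5.10), applied coordinatewise with Minkowski's inequality.

## A Lower-bounding the slack

Throughout this section, $\mathcal E$ is a nonempty set of at most $N$ unit vectors, $N\ge2$, $m=\log2N$ and $Y=X/\sqrt d$.

### A.1 Separating the lines from the Gaussian mass

Call a smooth function $S\ge0$ a *separator* if
$$S(re)\ge\tfrac18\quad(e\in\mathcal E,\ |r|\ge\tfrac12),\qquad E\,S(Y)\le\tfrac1{250}.$$
The first construction below smooths a squared distance to a convex hull, following Hinrichs et al. (2014). Here the smoothing scale is adapted to $N$.

**Lemma 3.** *Two separators.*

*(a) If $m\le10^{-6}d$, there is an even separator with $E\,S(Y/|Y|)\le1/250$, $|\nabla S|\le1$, and $\|\nabla^jS\|\le Cm^{j/2-1}$ for $2\le j\le k$.*

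*(b) If $N\le d^\ell$ and $d\ge d_\ell$, there is a separator with $\|\nabla^jS(y)\|\le C_\ell$ for $|y|\le2$ and $1\le j\le k$. Here $C_\ell\ge1$ depends only on $k$ and $\ell$.*

*Proof.* (a) Let $\mathcal K$ be the convex hull of $\mathcal E\cup-\mathcal E$, and let $\sigma=10^{-3}/\sqrt m$. Define
$$S_0(y)=\max_{p\in\mathcal K}\big(p\cdot y-\tfrac12|p|^2\big),\qquad S(y)=E\,S_0(y+\sigma X).$$
The function $S_0$ is even, nonnegative and convex. Jensen's inequality gives $S\ge S_0$. Taking $p=\pm e/2$ gives $S(re)\ge|r|/2-1/8\ge1/8$ for $|r|\ge1/2$.

Put $M(y)=\max_{e\in\mathcal E}|e\cdot y|$. We have $S_0\le M$ and $E\,M(X)\le\sqrt{2m}$, so $S\le M+\sqrt2\cdot10^{-3}$. The radius and direction of $X$ are independent, and $E|X|\ge\sqrt{d/2}$. Thus $E\,M(Y)$ and $E\,M(Y/|Y|)$ are both at most $2\sqrt{m/d}\le2\cdot10^{-3}$. This proves the two expectation bounds.

The gradient of $S_0$ is the nearest-point projection onto $\mathcal K$. It has norm at most $1$ and is $1$-Lipschitz. Hence $|\nabla S|\le1$, and the weak Hessian of $S_0$ has norm at most $1$. For a unit vector $v$, Gaussian integration by parts gives
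$$|\partial_v^jS(y)|=\sigma^{2-j}\,\big|E\big[\partial_v^2S_0(y+\sigma X)\,He_{j-2}(v\cdot X)\big]\big|\le C\sigma^{2-j}.$$

(b) Let $q=2\ell+2$. Let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^{\otimes q}$ onto the span of $\{e^{\otimes q}:e\in\mathcal E\}$. Set
$$S(y)=4^q\,|\Pi y^{\otimes q}|_F^2 .$$
Then $S(re)=(2r)^{2q}\ge1$ for $|r|\ge1/2$. The derivative bounds follow from the product rule, because $\Pi$ is a contraction.

For a tensor $T$ with $|T|_F=1$, Wick's formula writes $E\langle T,X^{\otimes q}\rangle^2$ as a sum over $(2q-1)!!$ pairings. Each term is an inner product of two $i$-fold partial traces of $T$, for some $i\le q/2$. Each of these traces has Frobenius norm at most $d^{i/2}$, so each term is at most $d^{q/2}$. Summing over an orthonormal basis of the range of $\Pi$ gives
$$E\,S(Y)\le4^q(2q-1)!!\,Nd^{-q/2}\le4^q(2q-1)!!/d .$$
This is at most $1/250$ for large $d$. ∎

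### A.2 Two hidden targets

Call $f$ *hidden from* $\mathcal E$ if $h$ is $C^\infty$, satisfies $\|\nabla^2h\|\le1/10$, and vanishes on a neighborhood of every line $\mathbb Re$ with $e\in\mathcal E$. Such an $f$ is strongly log-concave, and $g$ is its Laplace approximation.

**Lemma 4.** *A hidden translation.*

*Let $C\le d\le n$. Suppose that either*

- *$m\le cd$ and $t=m^{1/k-1/2}$, or*
- *$N\le d^\ell$, $d\ge d_\ell$ and $t=1/C_\ell$.*

*Then some $f\in\mathcal T_k$ hidden from $\mathcal E$ satisfies, with $a=c\sqrt\lambda\,t^{k-1}$,*
$$E_f\,\theta_1\ge\frac a4,\qquad KL(g,f)\ge\frac{a^2}{40},\qquad TV(g,f)\ge1-\frac{140}{a^2}.$$

**Lemma 5.** *A hidden angular oscillation.*

*If $d\ge C$ and $m\le10^{-6}d$, some $f\in\mathcal R_k$ hidden from $\mathcal E$ satisfies $KL(g,f)\ge c\min(1,d\lambda)$.*

*Proof of Lemmas 4 and 5.* Fix smooth functions $\beta,\zeta:\mathbb R\to[0,1]$ such that:

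- $\beta=1$ on $(-\infty,1/40]$ and $\beta=0$ on $[1/20,\infty)$;
- $\zeta=1$ on $[1/2,2]$ and $\zeta=0$ outside $[1/3,3]$.

For any separator, the Markov and Chebyshev inequalities give
$$P\big(\beta(S(Y))\ne1\big)\le0.16,\qquad P\big(\zeta(|Y|^2)\ne1\big)\le8/d.\tag{6}$$

*The translation.* In both cases Lemma 3 provides a separator with $\|\nabla^jS\|\le Ct^{-j}$ on $|y|\le2$ for $1\le j\le k$. In the first case this uses $j/2-1\le j(1/2-1/k)$. By the chain and product rules, the mask
$$b(y)=\zeta(|y|^2)\,\beta(S(y))$$
satisfies $\|\nabla^jb\|\le Ct^{-j}$ everywhere. It vanishes near each point $re$ with $e\in\mathcal E$: the first factor vanishes if $|r|\le1/2$, and the second vanishes otherwise. By (6), $E\,b(Y)\ge0.8$ for large $d$.

Put $\tau=t\sqrt d\le\sqrt n$. We may assume that $\tau$ exceeds any given constant. Indeed $\tau\ge\sqrt{d/m}$ in the first case, and $d_\ell$ can be increased in the second. For a small constant $c_1$, define
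$$a=c_1n^{1-k/2}\tau^{k-1}=c_1\sqrt\lambda\,t^{k-1},\qquad h(\theta)=-a\tau\sin(\theta_1/\tau)\,b(\theta/\sqrt d).$$
For $1\le j\le k$,
$$\|\nabla^jh\|\le Ca\tau^{1-j}=Cc_1n^{1-k/2}\tau^{k-j}\le Cc_1n^{1-j/2}.\tag{7}$$
Thus $f$ belongs to $\mathcal T_k$ and is hidden from $\mathcal E$ once $c_1$ is small.

Using $\cos x\ge1-x^2/2$ and $|\sin x|\le|x|$, we find
$$-\frac{E_g\,\partial_1h}{a}=E\big[\cos(X_1/\tau)\,b(Y)\big]+\frac{E\big[\tau\sin(X_1/\tau)\,\partial_1b(Y)\big]}{\sqrt d}\ \ge\ 0.8-\frac1{2\tau^2}-\frac C\tau\ \ge\ \frac12 .$$
By (F1) for $g$ and by (7), $W_2(f,g)\le\sup|\nabla h|\le Ca$. Also by (7), $\partial_1h$ is $Cc_1$-Lipschitz. Since $E_f\,\partial_1\phi_f=0$, a small enough $c_1$ gives
$$E_f\,\theta_1=-E_f\,\partial_1h\ge a/2-Cc_1a\ge a/4 .$$
Now (F1) for $f$ gives $KL(g,f)\ge0.45\,(a/4)^2\ge a^2/40$.

The variance of $\theta_1$ is $1$ under $g$ and at most $10/9$ under $f$. Chebyshev's inequality, applied under both laws to the event $\{\theta_1>a/8\}$, gives the total variation bound.

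*The angular oscillation.* Take the separator of Lemma 3(a), and now set $a=c_1\min(1,\sqrt{d\lambda})$. Define
$$H(y)=\sin\!\big(\sqrt d\,y_1/|y|\big)\,\beta\big(S(y/|y|)\big)\,\zeta(|y|^2),\qquad h(\theta)=aH(\theta/\sqrt d),$$
with $H(0)=0$. The first two derivatives of $S$ are bounded by $C$, so $\|\nabla^2H\|\le Cd$ and $\|\nabla^2h\|\le Cc_1$. The function $h$ vanishes near the origin and near every line of $\mathcal E$.

On each ray, $h$ equals $\zeta(r^2/d)$ times a constant of modulus at most $a$. Its $k$-th radial derivative is therefore at most $Cad^{-k/2}\le Cc_1n^{1-k/2}$. So $f$ belongs to $\mathcal R_k$ and is hidden from $\mathcal E$ once $c_1$ is small.

As $d\to\infty$, $E\sin^2(\sqrt d\,Y_1/|Y|)\to(1-e^{-2})/2>0.43$. The first bound in (6) also holds for $Y/|Y|$. Hence $E_gh^2\ge a^2/5$ for large $d$. Since $h$ is odd and $|h|\le1$, equation (1) gives
$$KL(g,f)=\log E_g\cosh h\ge\log\big(1+\tfrac12E_gh^2\big)\ge a^2/20 .\qquad∎$$

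## B Discretizing the Dirichlet energy

### B.1 The nodes

In this section $m\ge1$ is an integer, and again $t=m^{1/k-1/2}$. Note that
$$t^k=m^{1-k/2},\qquad t^{2k-2}=m^{-\gamma}.$$
Put $p=2k^2$, and let $\nu$ be the measure given by (F2) for $L=kp$. We define $\nu_m$ as the law of $m^{-1/2}\sum_{j=1}^m\xi_j$, where the blocks $\xi_j$ are independent with law $\nu$. It has at most $(d+1)^{2k^3m}$ atoms.

Write $E$ when the blocks are all Gaussian, and $E'$ when they all have law $\nu$. A *hybrid* gives each independent block one of these two laws. A polynomial of degree at most $kp$ in each block has the same mean under all hybrids.

We may assume $\Delta>0$. Set
$$F(y)=\frac{u(\sqrt d\,y)}{\Delta d^{k/2}},\qquad Y=\frac1{\sqrt{md}}\sum_j\xi_j .$$
Then $\|\nabla^kF\|\le1$, and Theorem 2 becomes
$$E|\nabla F(Y)|^2\le C\,E'|\nabla F(Y)|^2+Ct^{2k-2}.\tag{8}$$

Let $\eta\in(0,1]$ be a parameter, and let $D=\lfloor\eta t^{-2}\rfloor$. In Sections B.2 and B.3 we assume $D\ge k$, and the constants do not depend on $\eta$. Note that $D/m\le m^{-2/k}$.

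### B.2 A polynomial proxy for the gradient

Expand the vector field $G(x)=\nabla F(x/\sqrt d)$ in $L^2(g)$, and record the weight of each degree:
$$G=\sum_\alpha\frac{c_\alpha}{\alpha!}He_\alpha,\qquad\pi_i=\sum_{|\alpha|=i}\frac{|c_\alpha|^2}{\alpha!},\qquad A=\sum_{i\le D}\pi_i .$$
Let $\mathcal H$ be the space of polynomial maps $v:\mathbb R^d\to\mathbb R^d$ of degree at most $D$, with the Euclidean norm
$$\|v\|^2=\sum_{l\ge0}(2D)^{-l}\,|\nabla^lv(0)|_F^2 .$$
Define an element $v_0$, commuting operators $M(\xi)$, and a random element $V$ of $\mathcal H$ by
$$v_0(x)=\sum_{|\alpha|\le D}\frac{c_\alpha x^\alpha}{\alpha!},\qquad M(\xi)=\sum_{|\alpha|\le k}\frac{He_\alpha(\xi)}{m^{|\alpha|/2}\,\alpha!}\,\partial^\alpha,\qquad V=M(\xi_1)\cdots M(\xi_m)\,v_0 .$$
The vector $V(0)$ is our proxy for $\nabla F(Y)$. Its total degree in the blocks can be as large as $D$, but its degree in each block is at most $k$.

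**Lemma 6.** *Properties of the proxy.*

1. *$E|\nabla F(Y)|^2\le A+CD^{1-k}$.*
2. *$A/2\le E[\nabla F(Y)\cdot V(0)]=E|V(0)|^2\le A$.*
3. *The mean of $\|V\|^2$ is at most $2A$ under every hybrid. This remains true if one factor $M(\xi_j)$ is omitted.*
4. *For fixed $v\in\mathcal H$ and either law of $\xi$, the $L^p$ norm of $\|M(\xi)v-v\|$ is at most $C\sqrt{D/m}\,\|v\|$.*

*Proof.* Write $(i)_l=i(i-1)\cdots(i-l+1)$.

(1) A tensor of order $k$ satisfies $|T|_F^2\le d^{k-1}\|T\|^2$. Differentiating the Hermite series therefore gives
$$\sum_i(i)_{k-1}\,\pi_i=E|\nabla^{k-1}G(X)|_F^2=d^{1-k}E|\nabla^kF(Y)|_F^2\le1 .$$
Hence $\sum_{i>D}\pi_i\le CD^{1-k}$.

(2) For Gaussian blocks, the addition formula for Hermite polynomials gives the orthogonal expansion
$$\nabla F(Y)=\sum_{\alpha_1,\dots,\alpha_m}c_{\alpha_1+\dots+\alpha_m}\prod_{j=1}^m\frac{He_{\alpha_j}(\xi_j)}{m^{|\alpha_j|/2}\,\alpha_j!}.$$
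The vector $V(0)$ consists of exactly those terms with $\sum_j|\alpha_j|\le D$ and all $|\alpha_j|\le k$. It is thus an orthogonal projection of $\nabla F(Y)$, which proves the equality and the upper bound.

By the multinomial formula, for $i\le D$ the fraction of $\pi_i$ that is retained is the probability that $i$ balls, thrown uniformly into $m$ boxes, leave at most $k$ in each box. The complementary probability is at most
$$\binom D{k+1}m^{-k}\le\frac{m^{(k+1)(k-2)/k-k}}{(k+1)!}\le\frac12 .$$

(3) Let $G_D$ be the Hermite series of $G$ truncated at degree $D$. As in (2), $\nabla^lV(0)$ is an orthogonal projection of $(\nabla^lG_D)(\sqrt d\,Y)$. Therefore
$$E|\nabla^lV(0)|_F^2\le\sum_{i\le D}(i)_l\,\pi_i\le D^lA .$$
Summing with the weights $(2D)^{-l}$ gives $E\|V\|^2\le2A$. Moment matching extends this to all hybrids. The operator $M(\xi_j)$ has mean equal to the identity, so omitting it amounts to a conditional expectation, which cannot increase the second moment.

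(4) The definition of the norm gives $\sum_{l=1}^d\|\partial_lv\|^2\le2D\|v\|^2$. Iterating this, and using orthogonality for Gaussian $\xi$,
$$E\|M(\xi)v-v\|^2=\sum_{1\le|\alpha|\le k}\frac{\|\partial^\alpha v\|^2}{m^{|\alpha|}\alpha!}\le\sum_{i=1}^k\frac{(2D/m)^i}{i!}\|v\|^2\le C\frac Dm\|v\|^2 .$$
Fact (F3) gives the $L^p$ bound. Since $p$ is even, $\|M(\xi)v-v\|^p$ is a polynomial of degree at most $kp$ in $\xi$. The same bound therefore holds under $\nu$. ∎

### B.3 Replacing the blocks

**Lemma 7.** *The nodes see the correlation with the proxy.*

*Put $R=t^{2k-2}+2A$. For every $\kappa\in(0,1]$,*
$$\big|(E-E')[\nabla F(Y)\cdot V(0)]\big|\le C\kappa^{k-1}R+\frac C\kappa\Big(t^kR^{\frac{k-2}{2k-2}}+\eta^{k/2}R+m^{1-2k}(1+R)\Big).$$

*Proof.* Write $F=T+F_0$, where $T$ is the Taylor polynomial of $F$ at $0$ of degree $k-1$. The contribution of $T$ vanishes by moment matching. The remainder satisfies $\|\nabla^iF_0(y)\|\le|y|^{k-i}$ for $0\le i\le k$.

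*Step 1: replacing the gradient by function values.* For $v\in\mathcal H$ and $s\in[0,1]$, define
$$\rho(v)=\big(t^{2k-2}+\|v\|^2\big)^{\frac1{2k-2}},\qquad\omega(v)=\rho(v)^{k-2},\qquad w(v)=\frac{v(0)}{\omega(v)},$$
$$\Psi_s(y,v)=\omega(v)\,F_0\big(y+s\,w(v)\big).$$
Since $|v(0)|\le\|v\|\le\rho(v)^{k-1}$, we have $|w(v)|\le\rho(v)$. It follows that
$$\partial_s\Psi_s\big|_{s=0}=\nabla F_0(y)\cdot v(0),\qquad|\partial_s^k\Psi_s|\le\rho(v)^{2k-2}.$$
Choose $b_0,\dots,b_{k-1}$ such that $q'(0)=\sum_lb_l\,q(l/k)$ for all real polynomials $q$ of degree below $k$. Taylor's formula in $s$ gives
$$\Big|\nabla F_0(y)\cdot v(0)-\frac1\kappa\sum_lb_l\Psi_{\kappa l/k}(y,v)\Big|\le C\kappa^{k-1}\rho(v)^{2k-2}.$$
By Lemma 6(3), $\rho(V)^{2k-2}$ has mean at most $R$ under every hybrid. It thus suffices to prove, for each $s\in[0,1]$,
$$|(E-E')\Psi_s(Y,V)|\le C\Big(t^kR^{\frac{k-2}{2k-2}}+\eta^{k/2}R+m^{1-2k}(1+R)\Big).\tag{9}$$

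*Step 2: isolating one block.* We change the laws of the blocks one at a time. Condition on all blocks except $\xi=\xi_j$, and put
$$y=\frac1{\sqrt{md}}\sum_{i\ne j}\xi_i,\qquad v=\prod_{i\ne j}M(\xi_i)\,v_0,\qquad\rho=\rho(v).$$
Then $Y=y+x$ and $V=v+\rho^{k-1}z$, where
$$x=\frac\xi{\sqrt{md}},\qquad z=\frac{M(\xi)v-v}{\rho^{k-1}}.$$
Under either law of $\xi$, moment matching and Lemma 6(4) give
$$\|x\|_{L^p}\le Cm^{-1/2},\qquad\|z\|_{L^p}\le C(D/m)^{1/2}.\tag{10}$$

Regard $z$ for the moment as a free variable in $\mathcal H$. Let $\bar v=v/\rho^{k-1}$, so that $\|\bar v\|\le1$, and let $\Sigma(z)=1+2\langle\bar v,z\rangle+\|z\|^2$. Then
$$\omega(V)=\rho^{k-2}\,\Sigma(z)^{\frac{k-2}{2k-2}},\qquad w(V)=\rho\,\Sigma(z)^{-\frac{k-2}{2k-2}}\,(\bar v+z)(0),$$
and $(1-\|z\|)^2\le\Sigma(z)\le(1+\|z\|)^2$. On $\|z\|\le1/2$, the derivatives in $z$ of order at most $p$ are therefore bounded by $C\rho^{k-2}$ for $\omega(V)$ and by $C\rho$ for $w(V)$. These are operator-norm bounds, independent of the dimension of $\mathcal H$.

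For all $z$ we also have
$$\omega(V)\le\rho^{k-2}(1+\|z\|),\qquad|w(V)-w(v)|\le C\rho\|z\|.\tag{11}$$
When $\|z\|\le1/2$, the second inequality follows from the derivative bound. Otherwise it follows from $|w(V)|\le\rho(V)\le\rho\,(1+\|z\|)$.

*Step 3: the Taylor remainder.* Let $P$ be the Taylor polynomial of degree $k-1$, at the origin, of the function $F_0(y+sw(v)+\cdot\,)$. Set
$$Q(x,z)=\omega(V)\,P\big(x+s[w(V)-w(v)]\big).$$
By (11),
$$|\Psi_s(Y,V)-Q(x,z)|\le C\rho^{k-2}(1+\|z\|)\big(|x|^k+\rho^k\|z\|^k\big).$$
By (10) and the Cauchy-Schwarz inequality, the conditional mean of this error under either law is at most
$$Cm^{-k/2}\big(\rho^{k-2}+D^{k/2}\rho^{2k-2}\big).\tag{12}$$

*Step 4: the smooth part.* Although $F$ has only $k$ derivatives, $Q$ is infinitely differentiable, so it can be expanded much further. Put $\Omega=(1+|y|+\rho)^{2k-2}$. The coefficient of order $i$ of $P$ has norm at most $(|y|+\rho)^{k-i}$. Together with Step 2, this gives two bounds:

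- on $|x|+\|z\|\le1/2$, all derivatives of $Q$ of order at most $p$ are bounded by $C\Omega$;
- everywhere, $|Q|\le C\Omega\,(1+|x|+\|z\|)^k$.

Let $Q_*$ be the Taylor polynomial of $Q$ at $(0,0)$ of degree $p-1$. Then, for all $x$ and $z$,
$$|Q-Q_*|\le C\Omega\,(|x|+\|z\|)^p .$$
On $|x|+\|z\|\le1/2$ this is Taylor's formula. Elsewhere it follows by bounding $Q$ and $Q_*$ separately.

As a function of $\xi$, $Q_*(x,z)$ is a polynomial of degree below $kp$, so it has the same mean under both laws. By (10), the two conditional means of $Q$ differ by at most
$$C\Omega\,(D/m)^{p/2}\le C\Omega\,m^{-2k}.\tag{13}$$

*Step 5: summing.* We now average over the other blocks. By Lemma 6(3), $\rho^{2k-2}$ has mean at most $R$. Hence $\rho^{k-2}$ has mean at most $R^{(k-2)/(2k-2)}$. By moment matching, $|y|^{2k-2}$ has mean at most $C$, so $\Omega$ has mean at most $C(1+R)$.

Add (12) and (13) over the $m$ replacements. Since $m^{1-k/2}=t^k$ and $t^kD^{k/2}\le\eta^{k/2}$, we obtain (9). ∎

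### B.4 Proof of Theorem 2

Put $J=E'|\nabla F(Y)|^2$. With the constant $C$ of Lemma 7, choose in order:

1. $\kappa$ such that $C\kappa^{k-1}\le1/32$;
2. $\eta$ such that $C\eta^{k/2}/\kappa\le1/32$;
3. $m_0$ such that $D\ge k$ and $Cm^{1-2k}/\kappa\le1/32$ for all $m\ge m_0$.

All three depend only on $k$.

Suppose first that $m\ge m_0$. Young's inequality gives
$$\frac C\kappa\,t^kR^{\frac{k-2}{2k-2}}\le\frac R{32}+C't^{2k-2}.$$
Since also $m^{1-2k}\le t^{2k-2}$, the bound of Lemma 7 is at most $R/8+Ct^{2k-2}$. Moment matching gives $E'|V(0)|^2\le A$. Thus Lemma 6(2) and the Cauchy-Schwarz inequality yield
$$\frac A2\le\sqrt{JA}+\frac A4+Ct^{2k-2}.$$
Using $\sqrt{JA}\le2J+A/8$, we get $A\le16J+Ct^{2k-2}$. Since $D\ge\eta t^{-2}/2$, Lemma 6(1) now gives (8).

Suppose next that $m<m_0$, and write $F=T+F_0$ as before. The $L^2$ norm of $\nabla T(Y)$ is the same under $E$ and $E'$. The $L^2$ norm of $\nabla F_0(Y)$ is at most $C$ under both. Hence $E|\nabla F(Y)|^2\le2J+C$. This gives (8), because $t$ is bounded below. ∎

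## C Upper-bounding the slack

### C.1 From gradients to divergences

Assume $d\le cn$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,100]$ and $0$ on $[400,\infty)$. For a target $f$, put
$$\hat h(\theta)=\chi(|\theta|^2/d)\,h(\theta),\qquad\hat f\propto g\,e^{-\hat h}.$$

**Lemma 8.** *Removing the tails.*

*If $f\in\mathcal R_k$, then $|KL(g,f)-KL(g,\hat f)|\le Ce^{-d}$. If $f\in\mathcal T_k$, then also $\|\nabla^2\hat h\|\le1/20$ everywhere.*

**Lemma 9.** *Comparing two targets.*

*Let $f_1,f_2\in\mathcal R_k$ and $u=h_2-h_1$. Then*
$$KL(g,f_2)\le2KL(g,f_1)+C\sup_{|\theta|\le20\sqrt d}u(\theta)^2+Ce^{-d}.\tag{14}$$
*If $f_1,f_2\in\mathcal T_k$, then*
$$KL(g,f_2)\le2KL(g,f_1)+C\,E_g|\nabla u|^2+Ce^{-d}.\tag{15}$$

*Proof of Lemmas 8 and 9.* Taylor's formula along rays gives $|h(\theta)|\le\sum_{j=3}^kn^{1-j/2}|\theta|^j$. For $d\le cn$, this implies $|h|\le|\theta|^2/40$ on $|\theta|\le20\sqrt d$, and $|\hat h|\le|\theta|^2/40$ everywhere.

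The functions $h$ and $\hat h$ differ only on $O=\{|\theta|>10\sqrt d\}$. Gaussian concentration gives $P(X\in O)\le e^{-40d}$, and hence
$$E\big[(1+|X|)^{2k}\,1_O(X)\big]\le Ce^{-d}.\tag{16}$$
In particular, $|E_gh-E_g\hat h|\le Ce^{-d}$.

On $O$, both potentials are at least $4\sqrt d\,|\theta|$. For $\phi_f$, this follows from its values on the boundary of $O$, convexity, and $\phi_f(0)=0$. Since $\sqrt d\,|\theta|\ge\sum_i|\theta_i|$, the contribution of $O$ to either $E_ge^{-h}$ or $E_ge^{-\hat h}$ is at most
$$e^{-30d}(2\pi)^{-d/2}\int e^{-\sum_i|\theta_i|}\,d\theta\le e^{-30d}.$$
The common contribution of the complement of $O$ is at least $e^{-d/20}P(|X|^2\le2d)\ge e^{-d/20}/2$. Equation (1) now gives the first claim of Lemma 8.

In $\mathcal T_k$ we have $\|\nabla^jh(\theta)\|\le|\theta|^{3-j}/\sqrt n$ for $j=0,1,2$. The product rule gives $\|\nabla^2\hat h\|\le C\sqrt{d/n}\le1/20$, which is the second claim.

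For Lemma 9, put $K_i=KL(g,\hat f_i)$ and $\hat u=\hat h_2-\hat h_1$. By (1) and Jensen's inequality,
$$K_2-K_1=E_g\hat u-\log E_{\hat f_2}e^{\hat u}\le E_g\hat u-E_{\hat f_2}\hat u.\tag{17}$$
Pinsker's inequality bounds the right side by
$$\sup|\hat u|\sqrt{2K_2}\le2\sup\hat u^2+K_2/4 .$$
Rearranging and applying Lemma 8 gives (14).

In the tensor class, let $W=W_2(g,\hat f_2)$ and $\delta^2=E_g|\nabla\hat u|^2$. By Lemma 8 and (F1), $\|\nabla^2\hat u\|\le1/10$ and $W^2\le2.5\,K_2$. Take an optimal coupling of $g$ and $\hat f_2$, and expand $\hat u$ around the Gaussian point. The right side of (17) is then at most
$$\delta W+\frac{W^2}{20}\le5\delta^2+\frac{W^2}{10}\le5\delta^2+\frac{K_2}4 .$$
Finally, $\delta^2\le2E_g|\nabla u|^2+Ce^{-d}$ by the product rule and (16). Rearranging and applying Lemma 8 gives (15). ∎

### C.2 Proof of Theorem 1

*Lower bounds.* Run a procedure of slack $\varepsilon$ on the target $g$. Let $\mathcal E$ be the set of directions it queries, with one direction added if there are none. On any target $f$ hidden from $\mathcal E$, the procedure receives the same answers, so it makes the same queries and returns the same number. If $f$ belongs to the class, then
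$$\varepsilon\ge B(g)=B(f)\ge KL(g,f).$$
The two cases of Lemma 4 give the lower bounds in (2) and (3). Lemma 5 gives the lower bound in (4). Hidden targets are $C^\infty$ with $0.9\,I\preceq\nabla^2\phi_f\preceq1.1\,I$, which proves the last sentence of the theorem.

*Upper bounds.* Given a fixed set of queries, let $B(f)$ be the supremum of $KL(g,f_2)$ over all $f_2$ in the class that give the same answers as $f$. Clearly $B(f)\ge KL(g,f)$. We bound $B(f)$ from above by Lemma 9 with $f_1=f$.

A single query reveals the derivatives at the mode, so all derivatives of $u$ of order below $k$ vanish there. There are two consequences.

- In $\mathcal R_k$, we have $|u(\theta)|\le2n^{1-k/2}|\theta|^k$. Then (14) gives the upper bound in (4).
- In $\mathcal T_k$, we have $|\nabla u(\theta)|\le2n^{1-k/2}|\theta|^{k-1}$. Then (15) gives a slack of at most $C\lambda+Ce^{-d}$. This proves the upper bound in (2) when $N<(d+1)^{2k^3}$.

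For larger $N$, take
$$m=\Big\lfloor\frac{\log N}{2k^3\log(d+1)}\Big\rfloor\ge c\Big(1+\frac{\log N}{\log d}\Big),$$
and query a line through each atom of $\nu_m$. Then $\nabla u$ vanishes at every atom. Theorem 2, with $\Delta=2n^{1-k/2}$, gives $E_g|\nabla u|^2\le C\lambda m^{-\gamma}$. Substituting this into (15) completes the proof of (2).

The explicit bound (5) follows from (15) with $f_1=g$ and $f_2=f$, together with Theorem 2 applied to $u=h$. ∎
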